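# A short proof of the corrected strong convergence theorem for the regularized CQ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Zhang stated that their regularized CQ algorithm, with self-adaptive stepsizes $\lambda_n$ and regularization parameters $\beta_n$, converges strongly to the minimum-norm solution of a solvable split feasibility problem. Their proof uses $\lambda_n\beta_n\to0$, which is not among their hypotheses, and we show by an example that the statement is false without it. For nonterminating runs satisfying their hypotheses and this condition, we prove the theorem from one inequality and one weak compactness argument, with no preliminary bound on the iterates and no division into cases. The added condition is necessary for the conclusion unless the projection of the origin onto $C$ already solves the problem. If the stepsize is capped at $\beta_n^{-1/2}$ and the stopping rule is removed, the same proof works under the original hypotheses alone.

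**MSC:** 47J25; 47H09; 65J15

**Keywords:** split feasibility problem; regularized CQ algorithm; self-adaptive stepsize; minimum-norm solution; strong convergence

## 1 Introduction

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$S=\{x\in C: Ax\in Q\}. \tag{1.1}$$
Equivalently, one looks for a zero in $C$ of the function $f$, where
$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax. \tag{1.2}$$

In 2002, Byrne [2] introduced the CQ algorithm $x_{n+1}=P_C(x_n-\lambda_n\nabla f(x_n))$, whose admissible stepsizes depend on $\|A\|$. In 2012, López et al. [3] removed this dependence by taking
$$\lambda_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2},\qquad 0<\rho_n<4. \tag{1.3}$$
A strongly convergent self-adaptive method was studied by Yao, Postolache and Liou [4].

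In 2017, Tian and Zhang [5] combined (1.3) with Tikhonov regularization:
$$x_{n+1}=P_C\big(x_n-\lambda_n(\nabla f(x_n)+\beta_nx_n)\big). \tag{1.4}$$
Their Theorem 3.1 asserts that $x_n\to P_S0$ whenever $S\neq\emptyset$, $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\varepsilon\le\rho_n\le4-\varepsilon$. The proof first bounds the iterates. It then treats two cases, according to whether $\|x_n-P_S0\|$ is eventually nonincreasing, by means of lemmas of Xu [6] and Maingé [7].

**That theorem is false as printed** (Example 3.3), because the stepsizes (1.3) can be unbounded. The proof in [5] uses $\lambda_n\beta_n\to0$ without stating it, both in deriving [5, (3.8)] from [5, (3.6)] and in deriving [5, (3.12)]. We prove the theorem, for runs that do not terminate, with this condition made explicit. If $P_C0\notin S$, the condition is also necessary (Proposition 3.2). Thus, apart from the case in which the single projection $P_C0$ solves the problem, our proof covers every nonterminating run for which the printed conclusion is true.

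The proof draws on two earlier ideas. The first is to avoid Maingé's two cases by keeping the negative residual inside the error term of the recursion; see Wang and Xu [8] and, for a recent formulation, Sulaver [9, Lemmas 2.1 and 2.2]. In that formulation one still bounds the iterates first, and then controls an inner product through the variational inequality satisfied by the limit. The second idea is to write the error term as a difference of squared norms. It comes from the Lyapunov analysis of Tikhonov-regularized flows by Cominetti, Peypouquet and Sorin [10], which May [11] adapted to the gradient-projection algorithm.

We combine the two ideas for the possibly unbounded stepsizes (1.3). The resulting error term is coercive in $x_n$ with a favorable sign, so the only subsequences that need attention are automatically bounded. This removes the boundedness step and the variational inequality for the limit, as well as the two cases. Neither the path of regularized minimizers nor the Lipschitz continuity of $\nabla f$ is needed.

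## 2 Preliminaries

The projection onto a nonempty closed convex set $D$ satisfies
$$\langle x-P_Dx,\,y-P_Dx\rangle\le0,\qquad \|P_Dx-y\|\le\|x-y\|\qquad(y\in D). \tag{2.1}$$
We also use three textbook facts about Hilbert spaces [12]: bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and continuous convex functions are weakly lower semicontinuous. The last applies to $\|\cdot\|^2$ and to $f=\frac12d(A\,\cdot\,,Q)^2$. The set $S$ is closed and convex, and when it is nonempty, $P_S0$ is its point of least norm.

The following estimates are standard.

**Lemma 2.1** *If $x,w\in H_1$ and $Aw\in Q$, then*
$$\langle\nabla f(x),x-w\rangle\ge2f(x),\qquad \|\nabla f(x)\|^2\le2\|A\|^2f(x).$$

*Proof* Put $r=Ax-P_QAx$, so that $\nabla f(x)=A^*r$ and $2f(x)=\|r\|^2$. By (2.1),
$$\langle A^*r,x-w\rangle=\|r\|^2+\langle r,P_QAx-Aw\rangle\ge\|r\|^2.$$
The second estimate follows from $\|A^*r\|\le\|A\|\,\|r\|$. □

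## 3 Main results

**Algorithm 3.1** (See [5]) Take any $x_0\in H_1$. Given $x_n$, stop if $\nabla f(x_n)=0$. Otherwise compute $\lambda_n$ from (1.3) and $x_{n+1}$ from (1.4).

If $S\ne\emptyset$ and the algorithm stops at a point of $C$, that point lies in $S$ by Lemma 2.1. It need not be $P_S0$, since $x_0$ may be any point of $S$. The convergence theorem therefore concerns runs that do not stop.

**Theorem 3.1** *Let $S\neq\emptyset$, and let $\{x_n\}$ be an infinite sequence generated by Algorithm 3.1. Assume that*

(i) $\beta_n\in(0,1)$, $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$;

(ii) $\varepsilon\le\rho_n\le4-\varepsilon$ *for some* $\varepsilon>0$;

(iii) $\lambda_n\beta_n\to0$.

*Then $\{x_n\}$ converges strongly to $z=P_S0$.*

*Proof* Write $g_n=\nabla f(x_n)$, $\alpha_n=\lambda_n\beta_n$ and $a_n=\|x_n-z\|^2$. We use (1.3) and (ii) only through
$$\lambda_n\|g_n\|^2\le(4-\varepsilon)f(x_n),\qquad \inf_n\lambda_n>0. \tag{3.1}$$
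The second property holds because Lemma 2.1 gives $\lambda_n\ge\varepsilon/(2\|A\|^2)$. Together with (i), it yields $\sum\alpha_n=\infty$.

Put $c=\varepsilon^2/4$ and $K=1+4/\varepsilon$. By Young's inequality and (3.1),
$$\|\lambda_ng_n+\alpha_nx_n\|^2\le\Big(1+\frac\varepsilon4\Big)\lambda_n^2\|g_n\|^2+K\alpha_n^2\|x_n\|^2\le(4-c)\lambda_nf(x_n)+K\alpha_n^2\|x_n\|^2.$$
Combining this with (2.1), Lemma 2.1 and the identity $2\langle x_n,x_n-z\rangle=a_n+\|x_n\|^2-\|z\|^2$, we get
$$\begin{aligned}
a_{n+1}&\le a_n-2\lambda_n\langle g_n,x_n-z\rangle-2\alpha_n\langle x_n,x_n-z\rangle+\|\lambda_ng_n+\alpha_nx_n\|^2\\
&\le(1-\alpha_n)a_n+\alpha_n\big(\|z\|^2-b_n\big),
\end{aligned}\tag{3.2}$$
where
$$b_n=(1-K\alpha_n)\|x_n\|^2+\frac{c\,f(x_n)}{\beta_n}.$$

Fix $\eta>0$. We claim that $b_n>\|z\|^2-\eta$ for all large $n$. Suppose instead that $b_n\le\|z\|^2-\eta$ along a subsequence. Since $1-K\alpha_n\to1$, both terms of $b_n$ are eventually nonnegative. Hence, along this subsequence,
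$$\limsup\|x_n\|^2\le\|z\|^2-\eta,\qquad f(x_n)=O(\beta_n)\to0.$$
The subsequence is thus bounded, and $x_n\in C$ for $n\ge1$, so it has a weak cluster point $w\in C$. Weak lower semicontinuity gives $f(w)=0$ and $\|w\|^2\le\|z\|^2-\eta$. So $w$ is a point of $S$ of smaller norm than $z$, which is impossible.

Choose $N$ such that $b_n>\|z\|^2-\eta$ and $\alpha_n<1$ for all $n\ge N$. For these $n$, (3.2) gives $a_{n+1}-\eta\le(1-\alpha_n)(a_n-\eta)$, and therefore
$$a_{n+1}-\eta\le a_N\prod_{k=N}^{n}(1-\alpha_k)\le a_N\exp\Big(-\sum_{k=N}^n\alpha_k\Big)\to0.$$
As $\eta>0$ was arbitrary, $a_n\to0$. □

The last paragraph is the usual argument behind Xu's lemma [6]. The convergence proof is now complete, and the rest of this section concerns condition (iii). We first show that it is necessary when $P_C0\notin S$.

**Proposition 3.2** *Let $S\ne\emptyset$ and $P_C0\notin S$. If an infinite sequence generated by Algorithm 3.1 with $\beta_n>0$ converges strongly to $z=P_S0$, then $\lambda_n\beta_n\to0$.*

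*Proof* Put $p=P_C0$ and $u_n=\lambda_n\nabla f(x_n)$. Lemma 2.1 gives $2f(x_n)\le\|\nabla f(x_n)\|\,\|x_n-z\|$, so $\|u_n\|\le2\|x_n-z\|\to0$. Applying (2.1) to the projection in (1.4), with $y=p$, we find
$$\lambda_n\beta_n\langle x_n,x_{n+1}-p\rangle\le\langle x_n-u_n-x_{n+1},\,x_{n+1}-p\rangle\to0.$$
By (2.1) we also have $\langle p,z-p\rangle\ge0$, and so
$$\langle x_n,x_{n+1}-p\rangle\to\langle z,z-p\rangle\ge\|z-p\|^2>0.$$
Since $\lambda_n\beta_n>0$, it follows that $\lambda_n\beta_n\to0$. □

Next, (i) and (ii) alone do not imply convergence, however $\{\beta_n\}$ is chosen.

**Example 3.3** Let $H_1=\mathbb R$, $H_2=\mathbb R^2$, $Ax=(x,0)$ and $C=[0,\infty)$. Let $Q$ be the closed disc with center $(4,3)$ and radius $3$. Then $S=\{4\}$. Take any $\{\beta_n\}$ satisfying (i), for instance $\beta_n=1/(n+2)$, and set
$$x_0=0,\qquad \rho_{2k}=\tfrac45(4-\beta_{2k+1}),\qquad \rho_{2k+1}=2.$$
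Since $2\le\rho_n\le16/5$, condition (ii) holds.

Suppose that $x_n=4-t$ with $t>0$, and put $s=\sqrt{t^2+9}$. Then
$$f(x_n)=\frac{(s-3)^2}{2},\qquad f'(x_n)=-\frac{(s-3)t}{s}\ne0,\qquad \lambda_n=\frac{\rho_ns^2}{2t^2}.$$
Using $(s-3)(s+3)=t^2$, we can write (1.4) as
$$x_{n+1}=\max\Big\{0,\ (1-\lambda_n\beta_n)x_n+\frac{\rho_nst}{2(s+3)}\Big\}. \tag{3.3}$$

If $x_{2k}=0$, then $t=4$ and $s=5$, so $x_{2k+1}=\frac54\rho_{2k}=4-\beta_{2k+1}$. At the next index $n=2k+1$ we have $t=\beta_n<1$, $x_n>3$ and $\lambda_n\beta_n=s^2/t>9$. The second entry of the maximum in (3.3) is then less than $-24+1$, so $x_{2k+2}=0$.

By induction, the algorithm never stops, and
$$x_{2k}=0,\qquad x_{2k+1}=4-\beta_{2k+1}\to4.$$
All hypotheses of [5, Theorem 3.1] hold, but $\{x_n\}$ does not converge.

Finally, we give two settings in which the original hypotheses suffice.

**Corollary 3.4** *Let $S\ne\emptyset$, and assume* (i) *and* (ii).

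(a) *Suppose that for some $\kappa>0$,*
$$d\big(x,A^{-1}(Q)\big)\le\kappa\,d(Ax,Q)\qquad\text{for all }x\in H_1. \tag{3.4}$$
*Then every infinite sequence generated by Algorithm 3.1 converges strongly to $P_S0$.*

(b) *Without assuming* (3.4)*, run* (1.4) *from any $x_0\in H_1$, with no stopping rule and with*
$$\lambda_n=\min\Big\{\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2},\ \frac1{\sqrt{\beta_n}}\Big\},$$
*where the first entry is read as $+\infty$ if $\nabla f(x_n)=0$. Then $\{x_n\}$ converges strongly to $P_S0$.*

*Proof* (a) Apply Lemma 2.1 with $w$ the projection of $x_n$ onto $A^{-1}(Q)$. By (3.4), this gives $2f(x_n)\le\kappa\|\nabla f(x_n)\|\sqrt{2f(x_n)}$. Hence $\lambda_n\le2\kappa^2$, and (iii) holds.

(b) These stepsizes satisfy (3.1), since $\beta_n^{-1/2}>1$, and they satisfy (iii), since $\lambda_n\beta_n\le\sqrt{\beta_n}$. The proof of Theorem 3.1 uses no other property of $\lambda_n$. □

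By the open mapping theorem, (3.4) holds for every $Q$ when $A$ is surjective. Capping a stepsize of the type (1.3) is a familiar safeguard; see, for example, [13].

## 4 Conclusion

The theorem of Tian and Zhang fails as printed. It holds for nonterminating runs under the further condition $\lambda_n\beta_n\to0$, which their proof already uses and which is necessary whenever $P_C0\notin S$. The corrected theorem follows from inequality (3.2) and the fact that no solution has smaller norm than $P_S0$. With a capped stepsize and no stopping rule, the same argument gives strong convergence to the minimum-norm solution under the original hypotheses, still without knowledge of $\|A\|$.
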